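# Multi-Stage Distributed Average Tracking Faster than Diffusion under Bounded Asynchrony, Delays, and Packet Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a fixed linear iteration can average faster than diffusion when an adversary decides when the agents update and how old their data are. The network is undirected and has Laplacian gap at least $\lambda$. Update rates may vary within a ratio $H$, up to a slack of $B$ updates. Packet ages are at most $B$, or have conditional exponential tails on that scale. The bounds $\lambda,H,B$ are known. A multi-stage algorithm is designed that uses no counters, time stamps, or waiting, and sends two numbers per packet. For every fixed $0<\beta<\frac4\pi\arctan\frac1H$, it stores $O(\log(2/\lambda))$ numbers per link and converges from any initial state to the exact average of constant references, with mean-square time constant $O(B\lambda^{-1/(1+\beta)})$. The diffusive time $1/\lambda$ is thus improved by a power for every finite $H$, and the exponent approaches the optimal value $1/2$ as $H\to1$. The algorithm tracks noisy random-walk references with bounded mean-square error, and a variant solves symmetric diagonally dominant M-matrix systems at the same rate. Optimality of the exponent for $H>1$ is not claimed.

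## I. Introduction

In distributed average tracking (DAT), each agent estimates the average of all reference signals by exchanging data with its neighbors. Its accuracy depends on how quickly a change in one reference is shared across the network. Diffusive algorithms need time of order $1/\lambda$, where $\lambda$ is the spectral gap of the Laplacian. Momentum reduces this to $1/\sqrt\lambda$, but it relies on timing. This paper studies how much of the gain can be kept when timing is unreliable.

The DAT literature is surveyed in [2]. Robustness to initialization is obtained by integral action in [3] and by a cascade of consensus filters in [4]. Fixed communication delays are studied in [5], and exact convergence under random activations and losses is obtained with link variables in [6]. The starting point here is the work of Chen, Chen, Guo, Hua, and Chen [1], who extend the cascade to a known input delay, random packet drops, and noisy references. Their agents are synchronous. Their theorem bounds the stationary error of the expected state, and this bound vanishes only as the number of stages grows.

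The time $1/\sqrt\lambda$ is attained in synchronous networks by second-order iterations [7]. Acceleration is also available for independently sampled updates [8], for Poisson clocks with a common time reference [9], and for slowly varying networks [10]. A fixed delay already removes the acceleration of Nesterov's method, which motivates the delay-resistant momentum studied in [11].

Less is known in the classical model of asynchronous iterations [12], [13], where an agent repeats one rule on whatever data it holds and the schedule is arbitrary. The closest work is that of Chow, Frommer, and Szyld [14] on the asynchronous second-order Richardson method. The parameters for which they prove convergence exclude the optimal synchronous ones. The delayed gossip algorithm of [15] has a guaranteed rate that is linear in a weighted spectral gap.

This paper proves that acceleration is possible when the asynchrony is bounded, however large the bound. Suppose that update rates stay within a known ratio $H$, and that ages and timing slack have a known scale $B$. Then a stationary linear iteration achieves the time constant

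$$
B\,\lambda^{-\kappa(H)},\qquad \kappa(H)=\frac{1}{1+\frac4\pi\arctan\frac1H}\in\Big[\frac12,1\Big),
\tag{1}
$$

up to logarithmic factors as $\lambda\to0$. It is exact and needs no initialization. To the author's knowledge, this is the first polynomial acceleration under adversarial clocks and delays by a stationary linear iteration with locally chosen coefficients and packets of constant size. The restriction to such iterations matters: agents that number their rounds and wait for one another can emulate any synchronous algorithm [16].

The design places a small amount of momentum at each of many time scales. Several ingredients are borrowed. A constant phase margin is Bode's idea [17], and its realization by interlaced poles and zeros follows Oustaloup et al. [18]. Several momentum time scales are used in [19]. The analysis uses the circle criterion [20] and the treatment of delay in [21]. The new step is a resolvent inequality, valid on every network, that converts the phase margin of a scalar filter into a tolerance for independently varying clocks.

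Section II fixes notation, and Section III describes the problem. Section IV presents the algorithm, which is analyzed in Section V. Section VI evaluates the bounds, and Section VII concludes.

## II. Preliminaries

### A. Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The conjugate transpose is $y^*$, the imaginary unit is $\mathrm i$, and $\mathbf 1$ is the vector of ones. The letter $C$ denotes absolute constants. For a random sequence $y$, put $\Delta y(k)=y(k+1)-y(k)$ and

$$
\|y(k)\|_{L^2}=\big(\mathbb E\|y(k)\|^2\big)^{1/2},\qquad
\|y\|_\sigma=\Big(\sum_{k=0}^{K}e^{2\sigma k}\|y(k)\|_{L^2}^2\Big)^{1/2}.
$$

The horizon $K$ is finite and arbitrary. No bound below depends on it.

### B. Graph Theory

The network is a connected undirected graph on $N\ge2$ agents. Its edge weights satisfy $a_{ij}=a_{ji}>0$ and $\sum_j a_{ij}\le\frac12$. Its weighted Laplacian $L$ has second smallest eigenvalue at least $\lambda\in(0,1]$.

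Each edge gives two arcs, $(i,j)$ and $(j,i)$. Define $(Gx)_{ij}=\sqrt{a_{ij}/2}\,(x_i-x_j)$. Then

$$
G^{\mathrm T}G=L,\qquad \|G\|\le1,\qquad \|G^{\mathrm T}y\|\ge\sqrt\lambda\,\|y\|\quad\text{for } y\in\operatorname{range}G .
\tag{2}
$$

For a family $m=(m_{ij})$ indexed by arcs, let $\|m\|_a^2=\sum_{(i,j)}\frac{a_{ij}}2\|m_{ij}\|^2$.

## III. Problem Description

Time is indexed by $k=0,1,\dots$, and the agents do not observe this index. Agent $i$ updates at time $k$ if $\chi_i(k)=1$ and is idle if $\chi_i(k)=0$.

Its current message for neighbor $j$ is $m_{ij}(k)$. The neighbor holds a possibly older copy $m_{ij}(T_{ij}(k))$, where $T_{ij}(k)\in\{-1,0,\dots,k\}$ is unknown to both agents. The value $m_{ij}(-1)$ is the arbitrary initial content of the buffer. The *schedule* $(\chi,T)$ may be deterministic, or random and adapted to a filtration $(\mathcal F_k)_{k\ge-1}$. Let $H\ge1$ and $B\ge1$.

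**Assumption 1.** In any $l$ consecutive time steps, each agent updates at least $l/H-B$ times.

**Assumption 2.** For every arc and all $-1\le t<k$,

$$
\mathbb P\big(T_{ij}(k)\le t\mid\mathcal F_t\big)\le e^{1-(k-t)/B}.
$$

These assumptions cover two standard situations.

- If every agent updates at least once in any $B_0$ steps and all ages $k-T_{ij}(k)$ are at most $B_0$, they hold with $H=B=B_0$. This is the partially asynchronous model of [13]. Packets may be reordered or repeated.
- Suppose a packet is sent on each arc at every step, has delay $\tau$, and is dropped independently with probability at most $p\in(0,1)$. If the receiver keeps the last packet, Assumption 2 holds for $B\ge\max\{\tau,1/\ln(1/p)\}$. Drops need not be reciprocal or acknowledged.

Agent $i$ has a reference $r_i$ and an estimate $x_i$. The first objective is to drive every $x_i$ to $\bar r=\frac1N\sum_i r_i$ for constant references, from any initial state and uniformly over admissible schedules. The update rule must be linear and the same at every activation. Noisy time-varying references are treated afterwards.

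## IV. Algorithm Design

Let $\beta_H=\frac4\pi\arctan\frac1H$ and choose $0<\beta<\beta_H$. Set

$$
\delta=\beta_H-\beta,\quad
\alpha=\lambda^{1/(1+\beta)},\quad
\epsilon=\frac{\delta}{1000B},\quad
\ell=\frac{\delta}{1-\beta},\quad
n=1+\Big\lceil\frac1\ell\ln\frac{14}{\alpha\delta^3}\Big\rceil .
\tag{3}
$$

Note that $\delta,\alpha,\ell\le1$. Define

$$
z_p=e^{-(p-1)\ell}\ \ (1\le p\le n),\qquad
\omega_p=e^{-\beta\ell}z_p\ \ (p<n),\qquad \omega_n=0 .
$$

The stage weights $b_p$ are the residues in

$$
\Phi(s)=\prod_{p=1}^n\frac{s+z_p}{s+\omega_p}=1+\sum_{p=1}^n\frac{b_p}{s+\omega_p}.
\tag{4}
$$

Since $1=z_1>\omega_1>z_2>\dots>z_n>\omega_n$, all $b_p$ are positive. Expansion at infinity gives $\sum_pb_p=\sum_p(z_p-\omega_p)\le1$.

Agent $i$ stores $x_i$ and, for each neighbor $j$, the stages $v_{ij}^1,\dots,v_{ij}^n$. Its message to $j$ is

$$
m_{ij}=(x_i,f_{ij}),\qquad f_{ij}=\sum_pb_pv_{ij}^p .
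$$

Let $(\tilde x_j,\tilde f_{ji})$ be its buffered copy of $m_{ji}$. When active, it performs the simultaneous assignments

$$
\begin{aligned}
x_i&\leftarrow x_i+\epsilon\Big[\alpha(r_i-x_i)-\sum_ja_{ij}\Big(x_i-\tilde x_j+\frac{f_{ij}-\tilde f_{ji}}2\Big)\Big],\\
v_{ij}^p&\leftarrow v_{ij}^p+\epsilon\big[x_i-\tilde x_j-\omega_pv_{ij}^p\big],\qquad p=1,\dots,n .
\end{aligned}
\tag{5}
$$

Unlike the cascade of [1], the stages act in parallel, and only their weighted sum is transmitted. The last stage is an integrator and provides exactness.

For the vector form, put $V_{ij}^p=\sqrt{b_pa_{ij}/2}\,v_{ij}^p$ and $X=(x,V^1,\dots,V^n)$. Define $MX=(U^0,\dots,U^n)$ by

$$
U^0=\alpha x+G^{\mathrm T}\Big(Gx+\sum_p\sqrt{b_p}\,V^p\Big),\qquad
U^p=\omega_pV^p-\sqrt{b_p}\,Gx .
\tag{6}
$$

Then (5) becomes

$$
\Delta X(k)=\epsilon\chi(k)\big(h(k)+e(k)\big),\qquad h(k)=(\alpha r,0,\dots,0)-MX(k).
\tag{7}
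$$

Here $\chi(k)$ is diagonal, with entry $\chi_i(k)$ on the registers of agent $i$. The term $e(k)$ is the change caused by using buffered messages in place of current ones.

The symmetric part of $M$ has norm at most $2$, and its skew part has norm at most $1$. Thus $\|M\|\le3$, and

$$
\operatorname{Re}X^*MX=\alpha\|x\|^2+\|Gx\|^2+\sum_p\omega_p\|V^p\|^2 .
\tag{8}
$$

Let $\mathcal X=\{X:V^n\in\operatorname{range}G\}$. The range of $M$ lies in $\mathcal X$, and $M$ vanishes on $\mathcal X^\perp$. In particular, $h(k)\in\mathcal X$.

The following calculation motivates the use of many stages and is not needed in the proofs. Take a path of three agents with only an integrator stage and no damping. Let the center run at speed $w_c$ and both leaves at speed $w_l$. In continuous time and after rescaling, the center-to-leaf difference $g$ and the flow $f$ obey

$$
\dot g=-(2w_c+w_l)f,\qquad \dot f=(w_c+w_l)g .
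$$

By exchanging the speeds $1$ and $1/H$ whenever $g$ or $f$ vanishes, an adversary multiplies the amplitude by $\sqrt{(2H+1)/(H+2)}$ every half-turn. This suggests that every mode must lose a fixed fraction of its energy per cycle, whatever its frequency. The filter (4) is chosen to that end.

## V. Convergence Analysis

The analysis uses the constants

$$
\theta=\frac{\pi\beta}2+\delta,\qquad R=\sec\theta+\tan\theta,\qquad \xi=\frac{H-1}{H+1},
$$

$$
\gamma=\frac{\alpha\delta^3}{305},\qquad
\bar\epsilon=\frac{H+1}{2H}\,\epsilon,\qquad
\sigma=10^{-7}\,\frac{\delta^5\lambda^{1/(1+\beta)}}{B}.
\tag{9}
$$

One has $\delta\le\theta\le\pi\beta_H/2-\delta/2$. Also $1/R=\tan(\pi/4-\theta/2)$ and $\xi=\tan(\pi/4-\pi\beta_H/4)$. Since $\tan'\ge1$,

$$
1\ge 1/R\ge\xi+\delta/4 .
\tag{10}
$$

Direct substitution gives

$$
8\gamma\le z_n\le\frac{\alpha\delta^3}{14},\qquad
6\bar\epsilon\le\frac\delta{16},\qquad
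\sigma\le\frac{\bar\epsilon\gamma\delta}{16}.
\tag{11}
$$

It will turn out that $R$ bounds the gain of the synchronous system, while $\xi$ measures the clock perturbation. The exponent in (1) comes from (10).

**Lemma 1.** *Let $\Pi(s)=\prod_{p<n}(s+z_p)/(s+\omega_p)$. For all $\omega>0$,*

$$
0\le-\arg\Pi(\mathrm i\omega)\le\theta-\delta/2 .
$$

*For $\omega\ge2z_n/\delta$, one has $0\le-\arg\Phi(\mathrm i\omega)\le\theta$.*

*Proof.* The phase lag of the $p$th factor, $p<n$, is

$$
\arctan\frac{z_p}\omega-\arctan\frac{\omega_p}\omega
=\int_{\ln\omega_p}^{\ln z_p}\frac{du}{2\cosh(u-\ln\omega)} .
$$

On $\mathbb R$, the integrand has integral $\pi/2$ and total variation $1$. The intervals of integration are disjoint and lie in $E=\bigcup_{j\in\mathbb Z}[j\ell-\beta\ell,\,j\ell]$.

The function $1_E-\beta$ has a periodic primitive bounded in modulus by $\beta(1-\beta)\ell/2\le\delta/2$. Integration by parts therefore bounds the total lag by $\pi\beta/2+\delta/2$. The last factor of $\Phi$ adds $\arctan(z_n/\omega)$, which is at most $\delta/2$ when $\omega\ge2z_n/\delta$. ∎

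The next lemma is the central estimate.

**Lemma 2.** *For every real $\omega$ and every complex vector $X$,*

$$
\|MX\|\le R\,\|(\mathrm i\omega I+M)X\| .
$$

*Proof.* The case $\omega=0$ is trivial, and conjugation reduces the rest to $\omega>0$. Write $U=MX$, $g=Gx$, and $\rho=\sqrt{R^2-1}$. Put $P_p=\sqrt{b_p}\,g^*V^p$. By (6),

$$
P:=x^*U^0=\alpha\|x\|^2+\|g\|^2+\sum_pP_p,\qquad
\operatorname{Im}\big((V^p)^*U^p\big)=\operatorname{Im}P_p .
\tag{12}
$$

*High frequencies.* For any vectors $y,u$, define

$$
J(y,u):=R^2\|\mathrm i\omega y+u\|^2-\|u\|^2
=R^2\omega^2\|y\|^2+\rho^2\|u\|^2+2R^2\omega\operatorname{Im}(y^*u).
$$

The vector $(\rho,-\rho^2)$ has length $R\rho$, and $R^2-\rho^2=1$. Hence

$$
J(x,U^0)\ge2\omega\big(R\rho|P|+R^2\operatorname{Im}P\big)\ge2\omega\big(\rho\operatorname{Re}P+\operatorname{Im}P\big).
$$

Expand $P$ by (12), and group the contribution of $P_p$ with $J(V^p,U^p)$. The $p$th group equals

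$$
(R^2\omega^2+\rho^2\omega_p^2)\|V^p\|^2+\rho^2b_p\|g\|^2
+2\rho(\omega-\rho\omega_p)\operatorname{Re}P_p+2(R^2+1)\omega\operatorname{Im}P_p .
$$

Use $|P_p|\le\sqrt{b_p}\,\|g\|\,\|V^p\|$ and minimize over $\|V^p\|$. The group is at least

$$
b_p\|g\|^2\Big[\rho^2-\frac{\rho^2(\omega-\rho\omega_p)^2+(R^2+1)^2\omega^2}{R^2\omega^2+\rho^2\omega_p^2}\Big]
=b_p\|g\|^2\,\frac{2\rho^3\omega\omega_p-4R^2\omega^2}{R^2\omega^2+\rho^2\omega_p^2}.
$$

Put $\omega'=R\omega/\rho\ge\omega$. Since $2R/\rho^2=\cot\theta$, the last expression is

$$
2\rho\omega\,b_p\|g\|^2\,\frac{\omega_p-\omega'\cot\theta}{\omega'^2+\omega_p^2}.
$$

Summing over the blocks and using (4) gives

$$
R^2\|(\mathrm i\omega I+M)X\|^2-\|MX\|^2
\ge2\rho\omega\Big[\alpha\|x\|^2+\|g\|^2\big(\operatorname{Re}\Phi(\mathrm i\omega')+\cot\theta\,\operatorname{Im}\Phi(\mathrm i\omega')\big)\Big].
\tag{13}
$$

By Lemma 1, the right side is nonnegative for $\omega\ge2z_n/\delta$.

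*Low frequencies.* Let $\omega\le2z_n/\delta$, so that $\omega\le\alpha\delta^2/7$. Assume $U\ne0$. By (12), $\operatorname{Im}X^*U=2\operatorname{Im}P$. Moreover $|P|\le\|x\|\|U\|$, and (8) gives $\alpha\|x\|^2\le\|X\|\|U\|$. With $t=\omega\|X\|/\|U\|$, it follows that

$$
\frac{\|\mathrm i\omega X+U\|^2}{\|U\|^2}
\ge1+t^2-4\sqrt{t\omega/\alpha}
\ge1-3(\omega/\alpha)^{2/3}.
$$

Finally, $3(\delta^2/7)^{2/3}\le0.82\,\delta\le\sin\theta$, and $1-\sin\theta\ge R^{-2}$. ∎

**Lemma 3.** *For every complex $X\in\mathcal X$, $\|MX\|\ge\gamma\|X\|$.*

*Proof.* Put $A=\Pi(0)=z_n^{-\beta}$. Since $s\Phi(s)=(s+z_n)\Pi(s)$ and $\Pi'(0)\le0$,

$$
b_n=z_nA,\qquad 1+\sum_{p<n}\frac{b_p}{\omega_p}=A+z_n\Pi'(0)\le A .
$$

Also $\lambda A\ge\lambda\alpha^{-\beta}=\alpha\ge z_n$.

Let $U=MX$, and let $D\le\|X\|\|U\|$ be the quantity in (8). Since $\omega_p>z_n$ for $p<n$, (8) and the Cauchy–Schwarz inequality give

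$$
\|x\|^2+\sum_{p<n}\|V^p\|^2\le\frac D{z_n},\qquad
\Big\|Gx+\sum_{p<n}\sqrt{b_p}\,V^p\Big\|\le\sqrt{AD}.
$$

By (2) and (6), the projection of $Gx+\sum_{p\le n}\sqrt{b_p}V^p$ onto $\operatorname{range}G$ has norm at most $\|U^0-\alpha x\|/\sqrt\lambda$. Since $V^n$ lies in that range,

$$
\sqrt{z_nA}\,\|V^n\|\le\frac{\|U\|+\sqrt{\alpha D}}{\sqrt\lambda}+\sqrt{AD}.
$$

Hence $\|V^n\|\le\|U\|/z_n+2\sqrt{D/z_n}$.

For $X\neq0$, put $y=\|U\|/(z_n\|X\|)$. The bounds combine to $1\le y+(y+2\sqrt y)^2$, which forces $y>1/8$. Now apply (11). ∎

These two estimates carry over to discrete time with an exponential weight.

**Lemma 4.** *Let $y(k+1)=y(k)-\bar\epsilon M\big(y(k)+u(k)\big)$, where $y(0)\in\mathcal X$ is deterministic. Then*

$$
\Big(\xi+\frac\delta8\Big)\|y\|_\sigma\le\|u\|_\sigma+\frac{3\|y(0)\|}{\sqrt{\bar\epsilon\gamma}} .
$$

*Proof.* Since $M$ vanishes on $\mathcal X^\perp$, replace $u$ by its projection and work on $\mathcal X$. Put $\hat R=(\xi+\delta/8)^{-1}\ge R$. For $|\zeta|\ge e^{-\sigma}$ and $s=(\zeta-1)/\bar\epsilon$, the claim is that

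$$
\|MX\|\le\hat R\,\|(sI+M)X\|,\qquad X\in\mathcal X .
\tag{14}
$$

By (8), the eigenvalues of $M$ have nonnegative real part. By Lemmas 2 and 3, none on $\mathcal X$ lies on the imaginary axis. Thus $M(sI+M)^{-1}$ is holomorphic on the closed right half-plane and vanishes at infinity. The maximum principle and Lemma 2 prove (14) for $\operatorname{Re}s\ge0$.

Let $\operatorname{Re}s<0$. One may assume $\|(sI+M)X\|<\|MX\|$, since otherwise (14) is immediate. Then $|s|\|X\|\le2\|MX\|$, so $|s|\le6$. The inequality $|1+\bar\epsilon s|^2\ge1-2\sigma$ gives $|\operatorname{Re}s|\le\sigma/\bar\epsilon+\bar\epsilon|s|^2/2$. By Lemma 3 and (11),

$$
|\operatorname{Re}s|\,\|X\|\le\Big(\frac\sigma{\bar\epsilon\gamma}+6\bar\epsilon\Big)\|MX\|\le\frac\delta8\|MX\| .
$$

Lemma 2 at $\omega=\operatorname{Im}s$ and (10) now prove (14).

Consequently $Z(\zeta)=((\zeta-1)I+\bar\epsilon M)^{-1}$ exists for $|\zeta|\ge e^{-\sigma}$. Lemma 3 and the identity $(\zeta-1)Z=I-\bar\epsilon MZ$ give

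$$
\|\bar\epsilon MZ(\zeta)\|\le\hat R,\qquad
\|Z(\zeta)\|\le\frac{2\hat R}{\max\{\bar\epsilon\gamma,|\zeta-1|\}} .
$$

Set $u(k)=0$ for $k>K$, which does not affect $y$ up to time $K$. The transform $\hat y(\zeta)=\sum_ky(k)\zeta^{-k}$ equals $\zeta Zy(0)-\bar\epsilon MZ\hat u$. For $\zeta=e^{-\sigma+\mathrm i\varphi}$ with $|\varphi|\le\pi$, one has $|\zeta-1|\ge|\varphi|/2$. Therefore

$$
\frac1{2\pi}\int_{-\pi}^{\pi}\|Z\|^2\,d\varphi\le\frac{16\hat R^2}{\pi\bar\epsilon\gamma}\le\frac{9\hat R^2}{\bar\epsilon\gamma}.
$$

Parseval's identity proves the bound for each realization of $u$. Minkowski's inequality gives it in mean square. ∎

Delays and drops enter only through the next lemma.

**Lemma 5.** *Let Assumption 2 hold, and let the references and initial data be deterministic. With $\mu=\|m(0)-m(-1)\|_a$,*

$$
\|e\|_\sigma\le10B\big(\|\Delta X\|_\sigma+\mu\big).
$$

*Proof.* Let $d_{ij}(k)=m_{ij}(T_{ij}(k))-m_{ij}(k)$, with components $(d^x_{ij},d^f_{ij})$. The entries of $e$ are

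$$
e_i^0=\sum_ja_{ij}\big(d_{ji}^x+\tfrac12d_{ji}^f\big),\qquad
e_{ij}^p=-\sqrt{b_pa_{ij}/2}\;d_{ji}^x .
$$

Since $\sum_ja_{ij}\le\frac12$ and $\sum_pb_p\le1$, the Cauchy–Schwarz inequality gives $\|e(k)\|\le\frac32\|d(k)\|_a$. It also gives $\|\Delta m(t)\|_a\le\|\Delta X(t)\|$ for $t\ge0$.

Next,

$$
d_{ij}(k)=-\sum_{t=-1}^{k-1}1\{T_{ij}(k)\le t\}\,\Delta m_{ij}(t),
$$

and $\Delta m(t)$ is $\mathcal F_t$-measurable. Conditioning each term on $\mathcal F_t$ and applying Minkowski's inequality yields

$$
\|e(k)\|_{L^2}\le\frac32\sum_{t=-1}^{k-1}e^{1/2-(k-t)/(2B)}\big(\mathbb E\|\Delta m(t)\|_a^2\big)^{1/2}.
$$

Since $\sigma\le1/(4B)$, Young's convolution inequality applies with constant $\frac32e^{1/2}\sum_{l\ge1}e^{-l/(4B)}\le10B$. ∎

The main result can now be stated. Let $E_0=\|X(0)\|+\|m(-1)\|_a$ measure the arbitrary deterministic initial contents of the registers and buffers.

**Theorem 1.** *Let the network satisfy the conditions of Section II-B, let Assumptions 1 and 2 hold, and let $0<\beta<\beta_H$. For constant references, algorithm (5) with the parameters (3) satisfies*

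$$
\big\|x(k)-\bar r\mathbf 1\big\|_{L^2}\le C\big(\delta^{-5}\|r\|+\sigma^{-1}E_0\big)e^{-\sigma k},\qquad k\ge0,
\tag{15}
$$

*where $\sigma=10^{-7}\delta^5\lambda^{1/(1+\beta)}/B$. The whole state $X(k)$ converges in mean square with the same bound.*

*Proof.* *Step 1: smoothing the clocks.* Define the backlog of agent $i$ by $q_i(0)=0$ and

$$
q_i(k+1)=\max\{0,\;q_i(k)+1/H-\chi_i(k)\}.
$$

Then $q_i(k)=\max_{0\le k_0\le k}\sum_{t=k_0}^{k-1}(1/H-\chi_i(t))$, so Assumption 1 gives $0\le q_i\le B$. The smoothed speed satisfies

$$
w_i(k):=\chi_i(k)+\Delta q_i(k)=\max\{\chi_i(k)-q_i(k),\,1/H\}\in[1/H,1].
$$

Let $Q(k)$ and $W(k)$ be the corresponding diagonal matrices. Put $\bar w=(H+1)/(2H)\ge\frac12$ and $\eta=\epsilon B=\delta/1000$. Then $\|W/\bar w-I\|\le\xi$. By (7),

$$
\Delta\big(X+\epsilon Qh\big)(k)=\epsilon\big[W(k)h(k)+Q(k+1)\Delta h(k)+\chi(k)e(k)\big].
$$

Hence $y=h-\epsilon MQh$ obeys the recursion of Lemma 4, with $y(0)=h(0)$ and

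$$
u(k)=\Big(\frac{W(k)}{\bar w}-I\Big)h(k)+\big(h(k)-y(k)\big)+\frac{Q(k+1)\Delta h(k)+\chi(k)e(k)}{\bar w}.
$$

Since $\|h-y\|\le3\eta\|h\|$ and $\Delta h=-M\Delta X$,

$$
\|u\|_\sigma\le(\xi+3\eta)\|h\|_\sigma+6B\|\Delta X\|_\sigma+2\|e\|_\sigma .
\tag{16}
$$

*Step 2: closing the loop.* All these norms are finite because the horizon is finite. Equation (7) gives $\|\Delta X\|_\sigma\le\epsilon(\|h\|_\sigma+\|e\|_\sigma)$. Together with Lemma 5 and $\eta\le10^{-3}$, this yields

$$
\|e\|_\sigma\le11\eta\|h\|_\sigma+11B\mu,\qquad
\|\Delta X\|_\sigma\le2\epsilon\|h\|_\sigma+11\eta\mu .
\tag{17}
$$

Thus (16) becomes $\|u\|_\sigma\le(\xi+37\eta)\|h\|_\sigma+23B\mu$. Apply Lemma 4, using $\|y\|_\sigma\ge(1-3\eta)\|h\|_\sigma$ and $\xi+\delta/8\le1$. The terms in $\xi$ cancel, leaving

$$
\Big(\frac\delta8-40\eta\Big)\|h\|_\sigma\le23B\mu+\frac{3\|h(0)\|}{\sqrt{\bar\epsilon\gamma}} .
\tag{18}
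$$

The coefficient on the left is at least $\delta/16$. By (17),

$$
\|\Delta X\|_\sigma\le\mu+\frac{96\,\epsilon\,\|h(0)\|}{\delta\sqrt{\bar\epsilon\gamma}} .
$$

*Step 3: identifying the limit.* Let $K\to\infty$. The Cauchy–Schwarz inequality and (9) give

$$
\sum_{t\ge k}\|\Delta X(t)\|_{L^2}
\le\frac{e^{-\sigma k}}{\sqrt\sigma}\|\Delta X\|_\sigma
\le C\Big(\frac\mu{\sqrt\sigma}+\frac{\|h(0)\|}{\alpha\delta^5}\Big)e^{-\sigma k}.
\tag{19}
$$

So $X(k)$ converges in mean square to some $X_\infty$, and (19) bounds $\|X(k)-X_\infty\|_{L^2}$.

By (18), $h(k)\to0$ in mean square, and hence $MX_\infty=(\alpha r,0,\dots,0)$ almost surely. The last block of (6) gives $Gx_\infty=0$. The first block then gives $\mathbf 1^{\mathrm T}x_\infty=\mathbf 1^{\mathrm T}r$. Therefore $x_\infty=\bar r\mathbf 1$.

Finally, $\|h(0)\|\le\alpha\|r\|+3\|X(0)\|$, $\mu\le E_0$, and $\alpha\delta^5\ge\sigma$. Substituting these in (19) proves (15). ∎

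For fixed $\beta$ and $H$, the algorithm has $O(\log(2/\lambda))$ stages. Letting $\beta$ approach $\beta_H$ gives (1).

**Corollary 1.** *Under the conditions of Theorem 1, suppose $\lambda\le e^{-2/\beta_H}$ and take $\delta=1/\ln(1/\lambda)$. Then*

$$
\sigma^{-1}\le CB\,\lambda^{-\kappa(H)}\ln^5(1/\lambda),\qquad n\le C\ln^2(1/\lambda).
$$

*Proof.* One has $1/(1+\beta)\le\kappa(H)+\delta$, $\lambda^{-\delta}=e$, and $\ell\ge\delta$. Substitute these in (3) and (9). ∎

No algorithm has a worst-case settling time with exponent below $1/2$. Indeed, on a path with weights $1/4$, the gap is of order $N^{-2}$, and information needs order $N$ steps to travel from the right half to the leftmost quarter. Thus the exponent $\kappa(1)=1/2$ is optimal.

Now consider the noisy references of [1], with constant variances:

$$
r_i(k+1)=r_i(k)+\nu_i(k)+\varpi_i(k),\qquad y_i(k)=c_ir_i(k)+\vartheta_i(k).
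$$

**Assumption 3.** The inputs $\nu_i$ are known, deterministic, and bounded, and $c_i\ne0$. The initial references and all noises are Gaussian, mutually independent, and independent of the schedule. The noises $\varpi_i$ and $\vartheta_i$ are centered, with variances $\phi_i>0$ and $\psi_i>0$.

Each sensor runs the Kalman filter for its own reference, initialized at the prior. Let $\hat r_i(k)$ be its estimate and $P_i(k)$ its error variance, which converges to a finite limit $P_i$. An active agent uses the current $\hat r_i(k)$ in place of $r_i$ in (5).

**Theorem 2.** *Let the network, schedule, and parameters be as in Theorem 1, and let Assumption 3 hold. Put $\bar\phi=\frac1N\sum_i\phi_i$ and $\bar\nu^2=\limsup_k\|\nu(k)\|^2/N$. From any initial state of (5),*

$$
\limsup_{k\to\infty}\frac1N\mathbb E\big\|x(k)-\bar r(k)\mathbf 1\big\|^2
\le\frac1{N^2}\sum_iP_i+C\delta^{-10}\Big(\frac{\bar\phi}\sigma+\frac{\bar\nu^2}{\sigma^2}\Big).
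$$

*Proof.* Let $\hat r_{\rm av}$ be the average of the $\hat r_i$. The filtering error $r(k)-\hat r(k)$ is centered and independent of the schedule and of all measurements up to time $k$. Hence

$$
\mathbb E\|x(k)-\bar r(k)\mathbf 1\|^2=\mathbb E\|x(k)-\hat r_{\rm av}(k)\mathbf 1\|^2+\frac1N\sum_iP_i(k).
$$

Write $\hat r(t)-\hat r(t-1)=\nu(t-1)+\iota(t)$. The innovation terms $\iota(t)$ are centered, mutually independent, and independent of the schedule. Moreover,

$$
\mathbb E\,\iota_i(t)^2=P_i(t-1)+\phi_i-P_i(t)\to\phi_i .
$$

For a given schedule the algorithm is linear, so

$$
x(k)-\hat r_{\rm av}(k)\mathbf 1=\varepsilon_0(k)+\sum_{t=1}^k\Psi_{k,t}\big(\nu(t-1)+\iota(t)\big).
$$

Here $\varepsilon_0$ is the error response to the initial data and $\hat r(0)$. It tends to zero in mean square by Theorem 1. The matrix $\Psi_{k,t}$ is the error response, from rest, to a reference step at time $t$. It depends only on the schedule.

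Assumptions 1 and 2 survive a shift of the time origin, with older packet indices replaced by $-1$. Theorem 1 therefore gives $\|\Psi_{k,t}v\|_{L^2}\le C\delta^{-5}e^{-\sigma(k-t)}\|v\|$ for every deterministic $v$.

The terms $\Psi_{k,t}\iota(t)$ are orthogonal in $L^2$. The upper limit of their total second moment is thus at most $CN\delta^{-10}\bar\phi/\sigma$. By Minkowski's inequality, the terms in $\nu$ contribute at most $CN\delta^{-10}\bar\nu^2/\sigma^2$. ∎

The construction also applies to a classical target of asynchronous iterations. Consider $Sx=c$, where

$$
S=L+\operatorname{diag}(d_i)\succeq\lambda I,\qquad d_i\ge0,\qquad d_i+\sum_ja_{ij}\le\tfrac12 .
$$

Here $\lambda$ bounds the smallest eigenvalue of $S$. Up to scaling, this covers every nonsingular symmetric diagonally dominant M-matrix, including the discrete Poisson operator with Dirichlet boundary conditions. Modify (5) as follows.

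- Delete the last stage, and take the $b_p$ to be the residues of $\Pi$.
- Give agent $i$ additional stages $v_{i0}^p$, updated as in (5) with $\tilde x_0=0$.
- Replace $\alpha(r_i-x_i)$ by $Ac_i-d_i\big(x_i+\sum_pb_pv_{i0}^p\big)$, where $A=\Pi(0)$.

The scaled state now includes $V_{i0}^p=\sqrt{b_pd_i}\,v_{i0}^p$.

**Theorem 3.** *For such a matrix $S$, under Assumptions 1 and 2 and with the parameters (3), the modified iteration satisfies*

$$
\|x(k)-S^{-1}c\|_{L^2}\le C\sigma^{-2}\big(\|c\|+E_0\big)e^{-\sigma k}.
$$

*Proof.* Append the rows $\sqrt{d_i}\,x_i$ to $G$. Then $G^{\mathrm T}G=S$ and $\|G\|\le1$. The iteration has the form (6)–(7), without the term $\alpha x$ and with input $(Ac,0,\dots,0)$. Take $\mathcal X$ to be the whole space.

Inequality (13) holds with $\Pi$ in place of $\Phi$ and without the term $\alpha\|x\|^2$. By Lemma 1, it proves Lemma 2 at all frequencies.

For Lemma 3, eliminate $V^p$ from $U=MX$ to obtain

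$$
ASx=U^0-G^{\mathrm T}\sum_{p<n}\frac{\sqrt{b_p}}{\omega_p}U^p .
$$

Since $\|S^{-1}G^{\mathrm T}\|\le\lambda^{-1/2}$, $\sum_pb_p/\omega_p^2\le A/z_n$, and $A\lambda\ge z_n$, it follows that $\|x\|\le2\|U\|/z_n$. By (8), $\sum_p\|V^p\|^2\le\|X\|\|U\|/z_n$. Thus $y=\|U\|/(z_n\|X\|)$ satisfies $1\le y+4y^2$, and again $y>1/8$.

Lemmas 4 and 5 and the derivation of (18)–(19) are unchanged. The limit satisfies $ASx_\infty=Ac$. The bound follows from $\|h(0)\|\le A\|c\|+3\|X(0)\|$ and $A\le1/z_n\le1/\sigma$. ∎

## VI. Numerical Example

The values in this section are evaluations of the formulas above. No simulation is reported.

Consider a ring of $N$ agents with weights $1/4$. Its gap is of order $N^{-2}$, so diffusion takes order $N^2$ steps. Corollary 1 gives the following time constants, with the factor $B$ and logarithms omitted.

| Speed ratio $H$ | $\beta_H$ | $\kappa(H)$ | Time constant |
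|---|---|---|---|
| $1$ | $1$ | $0.5$ | $N$ |
| $1.1$ | $0.939$ | $0.516$ | $N^{1.03}$ |
| $2$ | $0.590$ | $0.629$ | $N^{1.26}$ |
| $5$ | $0.251$ | $0.799$ | $N^{1.60}$ |
| $10$ | $0.127$ | $0.887$ | $N^{1.77}$ |

By Theorem 3, the same exponents apply to the Poisson equation on an $N\times N$ grid.

Delays and drops affect only the factor $B$. For instance, synchronous agents with link delay $5$ and independent drop probability $1/2$ satisfy the assumptions with $H=1$ and $B=5$.

The numerical constants in (3) and (9) have not been optimized. The guarantee therefore improves on diffusion only when $\lambda$ is very small.

## VII. Conclusion

This paper shows that a stationary linear iteration can be accelerated under bounded adversarial asynchrony, by spreading its momentum over many stages. For undirected networks with known bounds $\lambda$, $H$, and $B$, the following statements have been proved.

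- Exact averaging is achieved from any initial state with time constant $B\lambda^{-\kappa(H)}$, up to logarithms. The exponent is below $1$ for every finite $H$ and equals the optimal value $1/2$ at $H=1$.
- The guarantee holds in mean square under unacknowledged one-sided packet drops, and it yields bounded mean-square error for noisy random-walk references.
- The same rate is achieved for nonsingular symmetric diagonally dominant M-matrix systems.

It remains open whether $\kappa(H)$ is the best exponent for stationary linear iterations when $H>1$.
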